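# Exact Decoupling of Amplitude and Lengthscale in Poisson Process Neural Network Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process prior lets its user choose amplitude and lengthscale separately, even when both depend on the input. We prove that a neural network prior can do the same exactly, without an infinite-width limit. For any localized hidden unit, including blocks of two ReLU or tanh layers, we construct a Poisson process network with constant variance and any given smooth, possibly anisotropic, lengthscale field. The variance may also be any smooth positive function, provided the lengthscale is short enough. For Gaussian units we give a second, explicit construction by stopped Brownian paths. In it the scale of a unit is an arbitrary continuous function of its center, and the covariance has an exact formula. Finally, we determine all units for which such a scale function can always be shortened without changing the variance. Among light-tailed units, only the Gaussian qualifies.

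## 1 Introduction

The prior of a Bayesian neural network (BNN) is written in terms of weights. What a user knows usually concerns the function: how large it is, and how quickly it varies in different regions. A Gaussian process (GP) takes this amplitude and this lengthscale as separate inputs. In a network they interfere, because adding or narrowing hidden units in one region changes the prior variance both there and elsewhere.

Coker, Pradier and Doshi-Velez (2019) approached this problem with PoRB-Nets. These are radial basis function networks whose centers form a Poisson process and whose scales are tied to its intensity. They derived decoupling for a constant intensity. For an input-dependent lengthscale their evidence is a simulation, and they left ReLU and tanh activations open. Their rule can in fact distort the variance by an arbitrarily large factor (Section 5).

The basic question therefore remains. Can a network with finitely many units in each bounded region have exactly the amplitude and the lengthscale that its user asks for?

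We show that it can, and we make four contributions:

(i) We realize amplitude and anisotropic lengthscale exactly, in every dimension and for every localized unit (Theorem 1).

(ii) We deduce that two hidden ReLU or tanh layers suffice, whereas one layer with independent output weights does not (Section 4).

(iii) We make the PoRB-Net exactly amplitude-stationary for every continuous scale function by changing only the law of its centers, and we compute its covariance (Theorem 2).

(iv) We classify the units for which a scale function can be shortened at will (Theorem 3).

## 2 Related Work

**Function-space priors for BNNs.** Flam-Shepherd et al. (2017) and Sun et al. (2019) match a network to a GP by optimization, and Matsubara et al. (2021) do so by quadrature. Pearce et al. (2019) design kernels in the infinite-width limit. Meronen et al. (2021) obtain stationary kernels from periodic activations. Poisson sums of kernels with random scales appear in Wolpert et al. (2011). To our knowledge, none of these works prescribes both a variance function and a varying lengthscale exactly at finite width.

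**Nonstationary GPs.** Gibbs (1997), Higdon et al. (1999) and Paciorek and Schervish (2004) let the bandwidth depend on the point of evaluation and then normalize. The resulting features are no longer shifted and scaled copies of one unit. The same objection applies to dividing a network by its standard deviation. Prescribing a local lengthscale is an isometric embedding problem, and we borrow from Nash (1954) the decomposition of a metric into finitely many fixed ones.

**Sums of kernels.** Hayman and Lyons (1990) and Ranošová (1994) represent functions as sums of Poisson or heat kernels with prescribed poles. Hangelbroek and Ron (2010) approximate with Gaussians of varying width. Nguyen and Nguyen (2026) study identifiability of location-scale Gaussian mixtures. Our Lemma 1 iterates a bias correction of the kind used by Kruijer et al. (2010).

**Potential theory.** The mean-value identity behind Theorem 2 is classical sweeping, or balayage, for the heat equation (Doob, 1984), and the stopping rule is of the type introduced by Root (1969). Our contribution there is the prior and its covariance. Theorem 3 is a converse. It is a spatially varying relative of the integral representation of self-decomposable laws (Sato, 1999), and of uniqueness theorems in scale-space theory (Babaud et al., 1986).

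## 3 Background

**Poisson networks.** A *unit* is a Borel function $\phi:\mathbb R^D\to\mathbb R$ with $\int\phi^2=1$. We write $\rho=\phi^2$. For a function $F$ and a positive definite matrix $A$, put $F_A(x)=F(A^{-1}x)/\det A$ and $F_s=F_{sI}$.

A *design* is a measure $\nu$ on pairs $(c,A)$ of a center and a shape. Fix any width parameter $\lambda_0>0$. Let $\{(c_k,A_k)\}$ be a Poisson process with intensity $\lambda_0\,\nu(dc,dA)/\det A$, and set
$$f(x)=\sum_k w_k\,\phi\big(A_k^{-1}(x-c_k)\big),\qquad w_k\overset{\text{iid}}\sim\mathcal N(0,1/\lambda_0).$$
We omit the output bias, which only adds a constant to the covariance. The network is *locally finite* if each bounded set contains finitely many centers in expectation. By Campbell's formula, its covariance is
$$K(x,y)=\int\phi\big(A^{-1}(x-c)\big)\,\phi\big(A^{-1}(y-c)\big)\,\frac{\nu(dc,dA)}{\det A}.\tag{1}$$
Thus $K$ does not depend on $\lambda_0$, and adding designs adds covariances.

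**Amplitude and lengthscale.** The *amplitude* is $v(x)=K(x,x)$. The *metric* is the matrix $G(x)$ defined by
$$\operatorname{Corr}\big(f(x),f(x+u)\big)=1-\tfrac12u^\top G(x)u+o(|u|^2).$$
An isotropic lengthscale $\ell(x)$ means $G(x)=\ell(x)^{-2}I$.

Let $C_b^\infty$ denote the bounded smooth functions whose derivatives are all bounded. A *smooth amplitude* is a $v\in C_b^\infty$ with $\inf v>0$. A *smooth metric* is a symmetric matrix field $G\in C_b^\infty$ that is uniformly positive definite.

**Scale rules.** A *profile* is a continuous function $\ell$ on $\mathbb R^D$ that is bounded and bounded away from zero. A *scale rule* is a design $\mu(dc)\,\delta_{\ell(c)I}(dA)$, so that each unit's scale is determined by its center. Its amplitude is
$$v(x)=\int\rho_{\ell(c)}(x-c)\,\mu(dc).\tag{2}$$
For $D=1$, a PoRB-Net is the scale rule with Gaussian units in which $\mu$ is a multiple of Lebesgue measure. We use the same name for this choice in any dimension.

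## 4 Exact Specification of Amplitude and Lengthscale

Call a unit *regular* if $\phi\in H^1(\mathbb R^D)$ and
$$\int|x|\,(\phi^2+|\nabla\phi|^2)<\infty,\qquad\int\nabla\phi\nabla\phi^\top=I.$$
The second condition is only a normalization, reached by a linear change of variables. Let $k(u)=\int\phi(z)\phi(z+u)\,dz$. This is the covariance of the homogeneous network with shape $I$.

**Theorem 1 (Exact specification).** *Let $\phi$ be a regular unit and $v$ a smooth amplitude.*

*(a) There is $b_v\ge0$, with $b_v=0$ if $v$ is constant, such that the following holds. For every smooth metric $G\succeq b_vI$, some locally finite Poisson network has amplitude $v(x)$ and metric $G(x)$ at every $x$.*

*(b) Let $G$ be any smooth metric and let $\epsilon>0$. For all large $t$, a locally finite network with amplitude exactly $v$ and metric exactly $t^2G$ can be chosen so that*
$$\sup_{x,y}\Big|K(x,y)-v(x)\,k\big(tG(x)^{1/2}(y-x)\big)\Big|\le\epsilon .$$

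*Proof outline.* We write the target as a sum of convolutions at geometrically decreasing scales. The coefficients are positive and decay fast enough to keep the network locally finite. To change the metric alone, we move mass between two shapes $A$ and $A'$. We add density $\rho_{A'}*g$ at shape $A$ and remove density $\rho_A*g$ at shape $A'$. Since convolution commutes, the amplitude does not change. Appendix A gives the full proof. ∎

Part (a) fixes the covariance to second order on the diagonal. Part (b) shows that the whole covariance also has the intended form when $v$ and $G$ vary slowly on the scale of the units.

Some restriction on $G$ is necessary when $v$ varies. For Gaussian units, $\nabla^2\rho\preceq4\nabla\phi\nabla\phi^\top$. Integrating this over a design gives $\nabla^2\log v\preceq4G$.

**ReLU and tanh networks.** After normalization, the pyramid
$$\phi(x)=\Big(1-\sum_{i=1}^D\big[(x_i)_++(-x_i)_+\big]\Big)_+$$
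is a regular unit made of two ReLU layers. It has compact support, and the shapes used in Theorem 1 are bounded. On any bounded input domain, $f$ is therefore almost surely an ordinary finite ReLU network.

For tanh, put $\psi(t)=\tanh(t+1)-\tanh(t-1)$, choose $b$ with $\tanh^{(D)}(b)\ne0$, and take
$$\phi(x)=\sum_{S\subseteq\{1,\dots,D\}}(-1)^{|S|}\tanh\Big(b+\sum_{i\in S}\psi(x_i)\Big).$$
Up to sign, this is the integral of $\tanh^{(D)}(b+\sum_i u_i)$ over the box $\prod_i[0,\psi(x_i)]$. So it is nonzero, and it decays exponentially together with its gradient. Theorem 1 applies to both examples.

**Contrast to one hidden layer.** A single monotone layer with constant amplitude has room for at most four correlation lengths on a line.

**Proposition 1.** *Let $f(x)=\sum_kw_k\sigma(a_k^\top x+b_k)$ with $\sigma$ monotone. Suppose that, given the hidden parameters, the $w_k$ are independent and centered, and that $f$ has constant variance $V\in(0,\infty)$. If $x_0,\dots,x_n$ lie in order on a line and consecutive values of $f$ have correlation at most $1/2$, then $n\le4$.*

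*Proof.* The increments of each hidden unit along the line have one sign. The sum of their squares is therefore at most the square of their sum. Hence
$$nV\le\sum_i\mathbb E\big(f(x_i)-f(x_{i-1})\big)^2\le\mathbb E\big(f(x_n)-f(x_0)\big)^2\le4V.\qquad∎$$

The same sign argument underlies Theorem 3.3 of arXiv:2612.39401. Foong et al. (2020) give a related obstruction for ReLU.

## 5 Swept PoRB-Nets

Theorem 1 needs smooth inputs and uses units of many sizes at each location. For Gaussian units we can instead keep a scale rule and assume only continuity. In this section $\phi(u)=(2/\pi)^{D/4}e^{-|u|^2}$, which is regular and has $k(u)=e^{-|u|^2/2}$. Brownian motions here have covariance $tI/4$ at time $t$, so their transition density is $\rho_{\sqrt t}$.

**Generative model.** Let $\ell$ be a profile with $0<a\le\ell\le L$.

1. Draw seeds from a homogeneous Poisson process of rate $\lambda_0a^{-D}$.
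2. From each seed run a Brownian motion $X$ until $\tau=\inf\{r\ge0:L^2-r\le\ell(X_r)^2\}$.
3. Put $c=X_\tau$. With probability $(a/\ell(c))^D$, keep a unit with center $c$, scale $\ell(c)$ and weight drawn from $\mathcal N(0,1/\lambda_0)$.

Each unit starts at scale $L$ and diffuses as it shrinks, until it has the scale requested at its current position. The result is the scale rule in which $\mu=\mu_\ell$ is the distribution of $X_\tau$ when $X_0$ has Lebesgue measure. We call it the *swept network*.

**Theorem 2 (Covariance of the swept network).** *Let $B$ be a Brownian motion started at zero, and put*
$$T_x=\sup\{t\ge0:t\le\ell(x+B_t)^2\}.$$

*(a) The swept network is locally finite. For all $x,y$, with $m=(x+y)/2$,*
$$K(x,y)=\mathbb E\exp\Big(-\frac{|x-y|^2}{2T_m}\Big).\tag{3}$$
*Its amplitude is exactly $1$ and its metric is $\mathbb E[1/T_x]\,I$.*

*(b) $K(x,y)$ is nondecreasing in $\ell$. It lies between the squared exponential kernels with lengthscales $a$ and $L$.*

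*(c) Suppose that $\ell$ is $\kappa$-Lipschitz. Put $J=\max\{1,\lceil\log_2(L^2/a^2)\rceil\}$ and $\omega=\kappa\sqrt{3D+8\log(4J)}$. Then*
$$\sup_{x,y}\Big|K(x,y)-\exp\Big(-\frac{|x-y|^2}{2\ell(m)^2}\Big)\Big|\le\omega .$$

*(d) If $\ell$ is periodic with period cell $Q$, the expected number of centers in $Q$ is at most $\lambda_0\int_Q\ell^{-D}$, the number used by a PoRB-Net.*

*Proof outline.* If a stopped path is continued to time $L^2$, its remaining displacement has density $\rho_{\ell(c)}$. The endpoints have Lebesgue measure, which says that (2) equals one. Reversing time turns $\tau$ into the last crossing time $T_x$ and gives (3). Appendix B gives the full proof. ∎

The kernel of Gibbs (1997) does not have property (b). There, increasing the lengthscale at one point eventually drives its correlation with every other point to zero.

Combining our two constructions gives a nonasymptotic form of Theorem 1(b).

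**Corollary 1.** *If $\ell\in C_b^\infty$ in Theorem 2(c), there is a locally finite Gaussian network with amplitude exactly $1$ and lengthscale exactly $\ell(x)$ that satisfies the bound in (c) with $5\omega$ in place of $\omega$.*

**Hierarchical prior for unknown lengthscale.** Any prior on continuous functions $\ell$ with values in $[a,L]$ may be placed above the model. The amplitude is then $1$ conditionally on every draw of $\ell$.

**Contrast to the original rule.** Take $\mu$ to be Lebesgue measure and $\ell(c)=\min\{\max\{|c|,a\},1\}$. Then (2) tends to $1$ as $|x|\to\infty$, whereas
$$v(0)\ge(2/\pi)^{D/2}e^{-2}\int_{a<|c|<1}|c|^{-D}\,dc .$$
The right side is a positive multiple of $\log(1/a)$. The error of the PoRB-Net rule is thus unbounded even over $1$-Lipschitz profiles.

## 6 Which Units Can Be Swept?

Let $\mathcal V(\ell)$ be the set of locally integrable functions of the form (2), with $\mu$ any locally finite measure. We identify functions that agree almost everywhere. These are the amplitudes available to a user who has chosen the profile $\ell$.

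Call a unit *sweepable* if $\mathcal V(\ell)\subseteq\mathcal V(\ell')$ for all profiles $\ell'\le\ell$. This says that scales can be shortened anywhere, in any way, while the amplitude is held fixed. In particular, a sweepable unit admits constant amplitude with every profile.

**Theorem 3 (Classification).** *A unit $\phi$ is sweepable if and only if $\phi^2$ is the density of*
$$\int_0^\infty e^{\xi_{t-}}\,d\eta_t\tag{4}$$
*for some Lévy process $(\xi,\eta)$ in $\mathbb R\times\mathbb R^D$ such that $\eta$ is continuous, $\xi$ has no negative jumps, and $\mathbb E\xi_1<0$.*

*Proof outline.* Given (4), we move the center by $e^{\xi}d\eta$ and the log-scale by $\xi$. This process cannot jump downward across the graph of $\ell'$, so it can be stopped exactly on that graph. For the converse, we apply sweepability to profiles with a narrow well around a single unit. As the well closes, the resulting mixtures generate a Lévy process. Appendix C gives the full proof. ∎

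No smoothness, symmetry or decay of $\phi$ is assumed.

**Corollary 2.** *If $\phi^2$ has finite moments of all orders, then $\phi$ is sweepable if and only if $\phi^2$ is a Gaussian density. Among heavy-tailed units, every inverse multiquadric $\phi\propto(1+|x|^2)^{-\gamma}$ with $\gamma>D/4$ is sweepable.*

So the ReLU and tanh blocks of Section 4 are not sweepable. Even for Gaussian units, Theorem 2 has no anisotropic analogue.

**Proposition 2.** *Let $D\ge2$, let $\phi$ be the Gaussian unit, and prescribe shapes by*
$$A(c)^2=\epsilon^2I+\frac{cc^\top}{1+|c|^2}.$$
*Then $\inf v/\sup v\to0$ as $\epsilon\to0$, uniformly over all designs $\mu(dc)\,\delta_{A(c)}(dA)$ with bounded nonzero amplitude.*

The proof is in Appendix D. Theorem 1 escapes both obstructions because it allows several shapes at each center.

## 7 Discussion

Our results concern the covariance of the prior. They do not make the whole law of $f(x)$ independent of $x$, and we make no claims about posterior contraction or the cost of inference.

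The swept network is simple to simulate. The proof that its amplitude is one works for any stopping time, if each unit receives the scale $\sqrt{L^2-\tau}$ and is thinned accordingly. Checking the stopping condition on a time grid therefore perturbs the scales but not the amplitude.

Sweepability asks for more than constant amplitude with every profile, and we have not classified the weaker property. The two differ. For $D=1$, the intermediate value theorem lets one tile the line by intervals $[c-\ell(c),c+\ell(c)]$. The box unit therefore has the weaker property, although it is not sweepable. The smallest possible $b_v$ in Theorem 1 is also open.

## 8 Conclusion

Amplitude and input-dependent lengthscale can be prescribed exactly in a locally finite neural network prior. If shapes may be random, any regular unit will do, including two-layer ReLU and tanh blocks. If scale must be a function of the center, sweeping gives an explicit prior, and the Gaussian is the only light-tailed unit that can be swept.

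## Appendix A: Proof of Exact Specification

### A.1 Definitions and notation

Let $\|h\|_n$ be the largest supremum norm among all coordinates of all derivatives of $h$ of order at most $n$. Put $N=D+5$, $\Gamma=\nabla\phi\nabla\phi^\top$ and $\Gamma^A=A^{-1}\Gamma_AA^{-1}$. Then
$$\int\Gamma^A=A^{-2},\qquad\Gamma^{sA}=s^{-2}(\Gamma^A)_s .$$

A *component* $[g,A]$ is the design $g(c)\,dc\,\delta_A$, where $g\ge0$ is bounded. A pair $(v,H)$ is *attainable* if there are countably many components with
$$(v,H)=\sum\big(\rho_A*g,\ \Gamma^A*g\big),\qquad\sum\|g\|_0\,(1+\|A^{-1}\|)^{D+2}<\infty.\tag{5}$$
Sums of attainable pairs are attainable.

The corresponding network has amplitude $v$. It is locally finite because $1/\det A\le\|A^{-1}\|^D$. Since $\phi\in H^1$, the difference quotients of each component converge in mean square, and their second moments are at most $\|g\|_0\|A^{-1}\|^2$. By (5) and dominated convergence, $f$ is mean-square differentiable with $\operatorname{Cov}(\nabla f)=H$. Its metric is $G=\operatorname{Cov}\big(\nabla(f/\sqrt v)\big)$, and $\mathbb E[f\nabla f]=\nabla v/2$. Hence
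$$H=vG+\frac{\nabla v\nabla v^\top}{4v}.\tag{6}$$

### A.2 Supporting results

**Lemma 1 (Multiscale inversion).** *Let $\Xi$ be an $m\times m$ matrix-valued function with $\int\Xi=I$ and $\int(1+|x|)\|\Xi(x)\|\,dx<\infty$. There are $C,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$, put*
$$s_j=\delta^{j+1},\qquad\gamma_j=(1-\delta^{D+3})\,\delta^{(D+3)j}\qquad(j\ge0).$$
*Then every $h\in C_b^\infty(\mathbb R^D;\mathbb R^m)$ has a uniformly convergent expansion $h=\sum_j\Xi_{s_j}*g_j$ with*
$$\|g_j-\gamma_jh\|_n\le C\delta\gamma_j\|h\|_{n+N}\qquad\text{for all }j,n .$$

*Proof.* Let
$$E_jh=h-\Xi_{s_j}*h=\int\Xi(z)\big(h-h(\cdot-s_jz)\big)\,dz .$$
This operator commutes with differentiation. So for some $\beta\ge1$ depending only on $\Xi$,
$$\|E_jh\|_n\le\beta\|h\|_n,\qquad\|E_jh\|_n\le\beta s_j\|h\|_{n+1}.$$
Take $\delta_0=\min\{1/2,\beta^{-N}\}$. Starting from $r_0=0$, define
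$$h_j=\gamma_jh+r_j,\qquad g_j=\sum_{i=0}^{N-1}E_j^ih_j,\qquad r_{j+1}=E_j^Nh_j .$$
Then
$$\Xi_{s_j}*g_j=(I-E_j)g_j=\gamma_jh+r_j-r_{j+1}.\tag{7}$$
By induction, $\|h_j\|_n\le\beta^{Nj}(\gamma_0+\dots+\gamma_j)\|h\|_n\le\beta^{Nj}\|h\|_n$. For $j\ge1$ it follows that
$$\|r_j\|_n\le(\beta s_{j-1})^N\beta^{N(j-1)}\|h\|_{n+N}=(\beta\delta)^{Nj}\|h\|_{n+N}.$$
Moreover $(\beta\delta)^{Nj}\le\delta^{(D+4)j}\le2\delta\gamma_j$. Thus $r_j\to0$, and summing (7) gives the expansion because $\sum\gamma_j=1$. Finally,
$$g_j-\gamma_jh=\gamma_j\sum_{i=1}^{N-1}E_j^ih+\sum_{i=0}^{N-1}E_j^ir_j,$$
which gives the bound with $C=3N\beta^N$. ∎

Note that $\sum_j\gamma_js_j^{-D-2}<\infty$. This gives the summability in (5) for all components used below.

**Lemma 2 (Constant amplitude).** *For every constant $v_0>0$ and every smooth metric $H$, the pair $(v_0,H)$ is attainable.*

*Proof.* Choose $a>0$ with $H\succeq2aI$.

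*Step 1: decompose the metric.* We claim that
$$H-aI=\sum_{i=1}^mh_iM_i,$$
where the constant matrices $M_i\succ0$ span the symmetric matrices and the $h_i$ are smooth amplitudes.

The closure of the range of $H-aI$ is a compact subset of the positive definite cone. Cover it by the interiors of finitely many full-dimensional simplices in that cone, and let the $M_i$ be all their vertices. Write $\mathsf Mu=\sum u_iM_i$, and fix a linear right inverse $R$ of $\mathsf M$.

Each matrix in the compact set is $\mathsf Mu$ for some $u$ with all coordinates positive, because it stays in its simplex after a small multiple of $\sum M_i$ is subtracted. Using $R$, these coefficients extend affinely to nearby matrices and stay positive. Patch the local choices with a smooth partition of unity on matrix space and compose with $H-aI$. This proves the claim.

*Step 2: expand.* Choose $\theta>0$ so small that
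$$a':=2\theta\sum_i\|h_i\|_0<\min\{v_0,a\}.$$
Define
$$A_i=(I+M_i/\theta)^{-1/2},\qquad\Theta_i=\theta\big(\Gamma^{A_i}*\rho-\Gamma*\rho_{A_i}\big).$$
Then $\Theta_i$ has a finite first moment, and $\int\Theta_i=\theta(A_i^{-2}-I)=M_i$. Define the $m\times m$ kernel $\Xi$ by
$$\Xi(x)u=R\sum_iu_i\Theta_i(x)+\rho(x)\,(u-R\mathsf Mu).$$
It satisfies $\int\Xi=I$ and $\mathsf M\,\Xi(x)u=\sum_iu_i\Theta_i(x)$.

Apply Lemma 1 to $h=(h_i)$ with $\delta$ small, and then apply $\mathsf M$ to the expansion. We obtain
$$H-aI=\sum_{i,j}(\Theta_i)_{s_j}*g_{ij},\qquad0\le g_{ij}\le b_{ij}:=2\gamma_j\|h_i\|_0 .$$

*Step 3: build the design.* For each $(i,j)$ take the two components
$$\big[\theta s_j^2\,\rho_{s_j}*g_{ij},\ s_jA_i\big],\qquad\big[\theta s_j^2\,(b_{ij}-\rho_{s_jA_i}*g_{ij}),\ s_jI\big].$$
Both densities are nonnegative. In the amplitude, the two terms $\rho_{s_jA_i}*\rho_{s_j}*g_{ij}$ cancel. So the two components together contribute
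$$\Big(\theta s_j^2b_{ij},\ \ (\Theta_i)_{s_j}*g_{ij}+\theta b_{ij}I\Big).$$
Summing over $i$ and $j$ attains $(v',H-(a-a')I)$, where $v'\le a'<v_0$ is a constant. Add the component $[v_0-v',sI]$, with $s$ determined by $s^{-2}(v_0-v')=a-a'$. ∎

**Lemma 3 (Varying amplitude).** *Let $v$ be a smooth amplitude. There is $b$, depending only on $\phi$ and on upper bounds for $1/\inf v$ and $\|v\|_N$, such that $(v,H)$ is attainable for every smooth metric $H\succeq bI$.*

*Proof.* Let $v_0=\frac12\inf v$. Apply Lemma 1 with $m=1$, $\Xi=\rho$ and $h=v-v_0$. For a $\delta$ depending only on the stated quantities, $0\le g_j\le2\gamma_j\|v\|_0$. The components $[g_j,s_jI]$ attain $(v-v_0,H_0)$, where
$$H_0=\sum_js_j^{-2}\,\Gamma_{s_j}*g_j\preceq2\|v\|_0\sum_j\gamma_js_j^{-2}\,I=:(b-1)I .$$
The derivative bounds in Lemma 1 give $H_0\in C_b^\infty$. So $H-H_0$ is a smooth metric, and Lemma 2 attains $(v_0,H-H_0)$. ∎

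### A.3 Proof of Theorem 1

**Part (a).** Define $H$ by (6). Use Lemma 2 if $v$ is constant. Otherwise use Lemma 3, with $b_v=b/\inf v$.

**Part (b).** Fix $\alpha\in(0,1)$. The function $k$ is continuous, bounded by one, and vanishes at infinity. So $P\mapsto k(P\,\cdot)$ is continuous in the supremum norm on positive definite matrices. By compactness, there are finitely many $P_i\succ0$ and a partition of unity $\chi_i\in C_b^\infty$ such that, wherever $\chi_i(x)>0$,
$$P_i^2\preceq(1+\alpha)G(x),\qquad\sup_u\big|k(P_iu)-k(G(x)^{1/2}u)\big|\le\alpha .$$

Let $(v_t,H_t)$ be attained by the components $[(1-\alpha)v\chi_i,(tP_i)^{-1}]$. Both $v_t$ and $H_t$ lie in $C_b^\infty$, and $\|v_t\|_N$ is bounded in $t$. As $t\to\infty$, uniformly in $x$,
$$v_t\to(1-\alpha)v,\qquad t^{-2}H_t\to(1-\alpha)v\sum_i\chi_iP_i^2\preceq(1-\alpha^2)vG .$$
Let $H$ be given by (6) with $t^2G$ in place of $G$. For large $t$,
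$$\tfrac12\alpha v\le v-v_t\le2\alpha v,\qquad H-H_t\succeq\tfrac12\alpha^2t^2vG .$$
The constant $b$ of Lemma 3 for $v-v_t$ stays bounded in $t$. Hence $(v-v_t,H-H_t)$ is attainable for large $t$. Adding its design gives amplitude exactly $v$ and metric exactly $t^2G$. By Cauchy–Schwarz, this addition changes the covariance by at most $2\alpha\|v\|_0$.

By (1), the first group of components has covariance
$$(1-\alpha)\sum_i\int\phi(z)\,\phi\big(z+tP_i(y-x)\big)\,(v\chi_i)\big(x-(tP_i)^{-1}z\big)\,dz .$$
Replace the last factor by $(v\chi_i)(x)$. By Cauchy–Schwarz, and because $v\chi_i$ is bounded and Lipschitz, the error is $o(1)$ uniformly in $x,y$. What remains is
$$(1-\alpha)\,v(x)\sum_i\chi_i(x)\,k\big(tP_i(y-x)\big),$$
which is within $2\alpha\|v\|_0$ of the target. The total error is at most $4\alpha\|v\|_0+o(1)$, and $\alpha$ is arbitrary. ∎

## Appendix B: Covariance of the Swept Network

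**Proof of Theorem 2(a).** Give $X_0$ Lebesgue measure and run $X$ until time $L^2$. By continuity, $L^2-\tau=\ell(X_\tau)^2$. By the strong Markov property, $(X_\tau,X_{L^2})$ has distribution
$$\mu_\ell(dc)\,\rho_{\ell(c)}(x-c)\,dx .$$
Since $X_{L^2}$ has Lebesgue measure, (2) equals $1$ almost everywhere. Integrate this identity over a unit ball and use $a\le\ell\le L$. It follows that the $\mu_\ell$-measures of unit balls are uniformly bounded. So the network is locally finite, and the measure $\rho_{\ell(c)}(x-c)\,\mu_\ell(dc)$ is continuous in $x$ in total variation.

The reversed path $(X_{L^2-t})_t$ is again a Brownian motion with Lebesgue initial measure. For it, $L^2-\tau$ is the last time $t$ at which $t\le\ell(X_{L^2-t})^2$. Conditioning on its starting point gives, for almost every $x$,
$$x+B_{T_x}\ \sim\ \rho_{\ell(c)}(x-c)\,\mu_\ell(dc),\qquad T_x=\ell(x+B_{T_x})^2.\tag{8}$$
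The second identity holds for every $x$, by continuity of $\ell$ and of the path. Since $T_x\ge a^2$, the point $x+B_{T_x}$ is a fixed function of the path $x+B$ after time $a^2$. The position at that time has density $\rho_a(\cdot-x)$. So the law of $x+B_{T_x}$ is also continuous in $x$ in total variation, and (8) holds for every $x$.

Now insert the identity
$$s^{-D}\phi\Big(\frac{x-c}s\Big)\phi\Big(\frac{y-c}s\Big)=\rho_s(m-c)\,e^{-|x-y|^2/(2s^2)}$$
into (1), and use (8) at the point $m$. This gives (3). Expanding (3) at $y=x$ gives the metric, since $\mathbb E[1/T_x]$ is continuous in $x$.

**Part (b).** On each path, $T_x$ is nondecreasing in $\ell$ and lies in $[a^2,L^2]$.

**Part (c).** Let $W=\sup\{2|B_t|/\sqrt t:a^2\le t\le L^2\}$ and $z=\ell(m)/\sqrt{T_m}$. By (8) and the Lipschitz condition, $|z-1|\le\kappa W/2$.

For every $r$ we have $|e^{-r^2z^2}-e^{-r^2}|\le2|z-1|$. This is trivial for $z<1/2$. For $z\ge1/2$, the derivative in $z$ is at most $4/e$ in absolute value. So the error in (c) is at most $\kappa\,\mathbb EW$.

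Cover $[a^2,L^2]$ by $J$ intervals of the form $[t/2,t]$, and let $\tilde B=2B$, a standard Brownian motion. Brownian scaling and Doob's $L^2$ inequality for the submartingale $e^{|\tilde B_s|^2/8}$ give
$$\mathbb Ee^{W^2/8}\le J\,\mathbb E\sup_{s\le1}e^{|\tilde B_s|^2/4}\le4J\,2^{D/2}.$$
By Jensen's inequality, $\mathbb EW^2\le3D+8\log(4J)$. This proves (c).

**Part (d).** The measure $\mu_\ell$ is periodic. So (8) gives
$$\int_Q\ell^{-D}\,d\mu_\ell=\int_Q\mathbb E\,T_x^{-D/2}\,dx .$$
If $T_x<t$, then $\ell(x+B_t)^2<t$. By periodicity,
$$\int_Q\mathbb P(T_x<t)\,dx\le\big|\{x\in Q:\ell(x)^2<t\}\big|.$$
Integrating against $\frac D2t^{-D/2-1}dt$ proves (d). ∎

**Proof of Corollary 1.** We may assume $\omega>0$. Let $q(x)=\mathbb E[1/T_x]$. By (8),
$$q(x)=\int\ell(c)^{-2}\rho_{\ell(c)}(x-c)\,\mu_\ell(dc),$$
so $q\in C_b^\infty$. The bounds on $z$ and $W$ above give $\ell^2q\le(1+\omega/2)^2$.

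Put $w=(1+\omega)^{-2}$. Then $(\ell^{-2}-wq)I$ is a smooth metric. To $w$ times the swept design, add a design from Lemma 2 that attains $(1-w,(\ell^{-2}-wq)I)$. The sum has amplitude $1$ and metric $\ell^{-2}I$. Its covariance error is at most $w\omega+2(1-w)\le5\omega$. ∎

## Appendix C: Proof of the Classification

### C.1 Definitions and notation

Let $Z,Z'$ be independent with density $\rho$, and independent of all other variables. For a Lévy process $(\xi,\eta)$, write
$$S_t=e^{\xi_t},\qquad C_t=\int_0^te^{\xi_{r-}}\,d\eta_r .$$
Under the conditions of Theorem 3, $\xi_t/t\to\mathbb E\xi_1<0$. Hence $S_t\to0$, and $C_t$ converges almost surely to the integral (4).

Let $\mathcal M$ be the set of laws of pairs $(C,S)\in\mathbb R^D\times(0,\infty)$ such that $C+SZ$ has the law of $Z$. This set is convex and closed under weak limits. It is also closed under the composition $(C+SC',SS')$ of independent pairs.

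### C.2 Supporting results

We use two standard limit theorems.

**(L1)** (Jacod and Shiryaev, 2003, VII.2.9 and VII.3.6.) Let compound Poisson processes have Lévy measures $\Pi_n$, and suppose that their time-one laws converge. Then the processes converge in the Skorokhod topology to a Lévy process. For a continuous truncation function $h$, the integrals $\int h\,d\Pi_n$ and $\int hh^\top d\Pi_n$ converge to its drift and its modified second characteristic. For bounded continuous $g$ vanishing near zero, $\int g\,d\Pi_n$ converges to the integral of $g$ against its Lévy measure.

**(L2)** (Kurtz and Protter, 1991, Theorem 2.2.) Let adapted pairs $(X^n,Y^n)$ converge in law to $(X,Y)$ in the Skorokhod topology. Suppose that $Y^n$ is a martingale plus a finite-variation process, whose expected quadratic variation and expected total variation, respectively, are bounded in $n$ at each time. Then $(X^n,Y^n,\int X^n_-dY^n)$ converges in law to $(X,Y,\int X_-dY)$.

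**Lemma 4 (Tightness).** *As $R\to\infty$, $\varepsilon(R):=\sup_{\mathcal M}\mathbb P(S>R)\to0$. The laws of $C$ are also uniformly tight over $\mathcal M$.*

*Proof.* The vector $S(Z-Z')$ is the difference of two variables with density $\rho$. Hence
$$\mathbb P(S>R)\;\mathbb P\big(|Z-Z'|>R^{-1/2}\big)\le2\,\mathbb P\big(|Z|>\sqrt R/2\big).$$
The second factor on the left tends to one, and the right side tends to zero. For $C$, use $|C|\le|C+SZ|+S|Z|$. ∎

### C.3 Proof of Theorem 3

**Sufficiency.** Let $\ell'\le\ell$, fix $c$, and put $s=\ell(c)$. The process $sS_t-\ell'(c+sC_t)$ starts at a nonnegative value, has no negative jumps, and is eventually negative. So it equals zero at the first time $\tau$ at which it is nonpositive.

Put $c'=c+sC_\tau$. By the strong Markov property, $c+sC_\infty$ has the law of $c'+\ell'(c')Z$. That is,
$$\rho_{\ell(c)}(\cdot-c)=\mathbb E\,\rho_{\ell'(c')}(\cdot-c')\quad\text{almost everywhere.}$$
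Integrating over $\mu(dc)$ represents any $v\in\mathcal V(\ell)$ with the profile $\ell'$ and a new measure $\mu'$. Each $\rho_{\ell'(c')}(\cdot-c')$ has half its mass within a fixed distance of $c'$, and $v$ is locally integrable. So $\mu'$ is locally finite.

**Necessity.** Let $\phi$ be sweepable.

*Step 1: narrow wells.* For $n\ge2$ and $R>1$, consider the profile
$$\ell_{n,R}(c)=\min\Big\{R,\ \frac{1-1/n}{(1-n|c|)_+}\Big\}.$$
The larger profile $\max\{\ell_{n,R},1\}$ equals $1$ at the origin. Taking $\mu=\delta_0$ and using sweepability, we get $\rho\in\mathcal V(\ell_{n,R})$. The mixing measure has mass one, so some law in $\mathcal M$ is carried by the graph of $\ell_{n,R}$.

Let $R\to\infty$. By Lemma 4, a subsequence converges to a law $\pi_n\in\mathcal M$ carried by the closed set $\{(c,s):s(1-n|c|)=1-1/n\}$. Under $\pi_n$, almost surely,
$$|C|\le1/n,\qquad S\ge1-1/n,\qquad(C,S)\ne(0,1).$$

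*Step 2: compound Poisson processes.* Put $Y=\log S$, so that $Y>-1$. With expectations under $\pi_n$, define
$$m_n=\mathbb E\big[|C|^2+\min\{Y^2,1\}\big]+|\mathbb EC|+|\mathbb E\min\{Y,1\}|>0 .$$
Let $\Pi_n$ be the law of $(Y,C)$ divided by $m_n$, and let $(\xi^n,\eta^n)$ be compound Poisson with Lévy measure $\Pi_n$. The associated pair $(C^n_t,S^n_t)$ is a composition of a Poisson number of independent pairs with law $\pi_n$. Its law therefore belongs to $\mathcal M$.

The sum of the jumps of $\xi^n$ of size at most $1$, up to time one, has variance at most $1$ and mean at least $-1$. By Chebyshev's inequality it is at least $-3$ with probability at least $3/4$. It is independent of the larger jumps. Hence, for $R\ge1$,
$$\tfrac34\big(1-e^{-\Pi_n(y>R)}\big)\le\mathbb P(\xi^n_1>R-3)\le\varepsilon(e^{R-3}).$$
So $\sup_n\Pi_n(y>R)\to0$ as $R\to\infty$. For fixed $R$, the sum of the jumps with $y\le R$ has mean and variance bounded in $n$. Thus the laws of $(\xi_1^n,\eta_1^n)$ are tight.

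*Step 3: the limit.* By (L1), a subsequence converges to a Lévy process $(\xi,\eta)$. By Step 1, its Lévy measure is carried by $\{c=0,\ y>0\}$. So $\eta$ is continuous and $\xi$ has no negative jumps.

Choose a truncation function equal to $(\min\{y,1\},c)$ on $\{y\ge-1,\ |c|\le1\}$. By the definition of $m_n$, the norms of the two drifts and the trace of $\int hh^\top d\Pi_n$ sum to one. This persists in the limit, so $(\xi,\eta)$ is not identically zero.

Each $\eta^n$ is a martingale with expected quadratic variation at most $t$, plus a drift of speed at most one. So (L2) applies to $(e^{\xi^n},\eta^n)$. The limit has no fixed discontinuities. Hence the law of $(C_t,S_t)$ belongs to $\mathcal M$ for every $t$.

*Step 4: the drift is negative.* For bounded Borel $g$, put $u(c,s)=\mathbb Eg(c+sZ)$. By Step 3 and independence of increments, $(u(C_j,S_j))_{j\in\mathbb N}$ is a bounded martingale. So the law of $(C_\tau,S_\tau)$ belongs to $\mathcal M$ for every bounded integer-valued stopping time $\tau$.

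Stopping when $S_j$ first exceeds $R$ gives $\mathbb P(\sup_jS_j>R)\le\varepsilon(R)$. The random walk $(\xi_j)$ is therefore bounded above almost surely. Its mean exists in $(-\infty,\infty]$, because $\xi$ has no negative jumps. A random walk with positive mean, or with zero mean and nondegenerate steps, is unbounded above. So either $\mathbb E\xi_1<0$ or $\xi\equiv0$.

If $\xi\equiv0$, then $\eta_t+Z$ has the law of $Z$. Characteristic functions then give $\eta\equiv0$, contrary to Step 3. Hence $\mathbb E\xi_1<0$. Letting $t\to\infty$ in $C_t+S_tZ\overset d=Z$ shows that (4) has density $\rho$. ∎

**Proof of Corollary 2.** Let $\phi$ be sweepable, and let $\rho$ have all moments. Take the process constructed above. For integers $j\ge1$ and all $p\ge1$,
$$\|S_1\|_{L^p}^j\,\|Z-Z'\|_{L^p}=\|S_j(Z-Z')\|_{L^p}\le2\|Z\|_{L^p}.$$
Hence $\|S_1\|_{L^p}\le1$ for all $p$, and so $\xi_1\le0$ almost surely. Such a Lévy process is nonincreasing. As it has no negative jumps, it is linear in $t$. Then (4) is Gaussian. Conversely, $\xi_t=-t$ and a suitable Brownian motion with drift $\eta$ give any Gaussian law.

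For inverse multiquadrics, let $b=2\gamma-D/2>0$ and $\xi_t=-(\tilde B_t+bt)$, with $\tilde B$ a standard real Brownian motion. Let $\eta$ be an independent standard Brownian motion. Dufresne's identity (Bertoin and Yor, 2005, Eq. (16)) states that $\int_0^\infty e^{2\xi_t}dt$ has the law of $1/(2U)$, where $U\sim\mathrm{Gamma}(b,1)$. So (4) is a normal scale mixture with density proportional to
$$\int_0^\infty u^{D/2+b-1}e^{-u(1+|x|^2)}\,du\ \propto\ (1+|x|^2)^{-2\gamma}.\qquad∎$$

## Appendix D: The Anisotropic Obstruction

**Proof of Proposition 2.** Let $\epsilon\le1$ and normalize $\sup v=1$. Below, $C_D$ denotes constants depending only on $D$.

We have $c^\top A(c)^{-2}c\le1+|c|^2$ and $\det A(c)\le\sqrt2\,\epsilon^{D-1}$. So $v(0)\le1$ gives
$$\int e^{-2|c|^2}\mu(dc)\le C_D\,\epsilon^{D-1}.$$
Each $\rho_{A(c)}$ is a centered Gaussian density with covariance at most $I/2$. It therefore has half its mass within distance $\sqrt D$ of the origin. Together with $v\le1$, this shows that every unit ball has $\mu$-measure at most $C_D$.

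Let $\zeta$ be a standard normal vector. Splitting the centers at radius $R>1$ gives
$$\int_{|x|\le1}v(x)\,dx\le C_D\,e^{2R^2}\epsilon^{D-1}+\int_{|c|>R}\mathbb P\big(|\zeta|\ge|c|-1\big)\,\mu(dc).$$
By the bound on unit balls, the last term tends to zero as $R\to\infty$, uniformly in $\epsilon$ and $\mu$. Letting $\epsilon\to0$ and then $R\to\infty$ shows that $\inf v\to0$ uniformly in $\mu$. ∎
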